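# The Number of Regular Convex Conditions Needed for Output-Feedback Control of Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether output-feedback synthesis can be made convex by a change of variables of any size. We call a synthesis condition *regular* if it is a strict convex matrix inequality, possibly with full-rank linear equations, whose data and controller formula are continuous. We count how many regular conditions are needed so that every solvable plant with $n_x$ states satisfies at least one.

For dynamic output feedback, on the plants solvable with constant multipliers, one condition is known to suffice when the uncertainty is a single full block. We prove that every other block structure requires at least $n_x-6$, given two or more control inputs and measurements. With $N$ scalar blocks, $N$ inputs and $N$ measurements, where $2\le N\le n_x$, the number is $\Theta(Nn_x)$. The lower bounds allow linear time-invariant controllers of any order, which need tolerate only an arbitrarily small fixed fraction of the time-varying uncertainty.

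For static output feedback without uncertainty, with $n_u$ inputs, $n_y$ measurements and $n_u+n_y\le n_x/2$, the number is $\Theta(n_x(n_u+n_y))$. All bounds are worst-case and use no complexity hypothesis. The lower bounds also apply to the starting points of continuous descent methods.

## 1. Introduction

Guaranteed Cost Control (GCC), introduced by Chang and Peng (1972), seeks a controller that stabilizes an uncertain plant and bounds a quadratic cost. Massera, Terra and Wolf (2018) studied it for discrete-time plants with repeated block-diagonal uncertainty. Under state feedback, their multiplier inequality becomes a single Linear Matrix Inequality (LMI). Under static output feedback, they obtain only sufficient conditions.

This difference runs through the synthesis literature. Equality constraints (Crusius and Trofino, 1999), dilated variables (de Oliveira et al., 1999) and local iterations all give sufficient conditions for static gains. For dynamic controllers and one full uncertainty block, an exact LMI is known (Gahinet and Apkarian, 1994; Scherer et al., 1997; Masubuchi et al., 1998). With structured uncertainty, the known general formulations are non-convex. That does not show that a better formulation is impossible.

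Two kinds of negative evidence are available. The first is computational hardness, studied for static output feedback by Blondel and Tsitsiklis (1997), Ahmadi et al. (2026), and Barkai and Shames (2026). Hardness concerns efficient methods and does not exclude large LMIs.

The second kind is topological. Sets of stabilizing gains can have many components (Feng and Lavaei, 2020). The closest work we know is the preprint arXiv:2612.42821, which develops algebraic and topological obstructions to convexification. Among other things, it shows that from order three on, the standard reformulation steps cannot turn every static output-feedback problem into an LMI while keeping all stabilizing gains.

In this paper, a condition need only return *some* controller. It may have any size, and several conditions may be tried on each plant. We determine the order of the number of regular conditions required.

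- **Structured uncertainty (Theorem 4.3).** For dynamic output feedback with at least two inputs and two measurements, this number stays bounded as the plant order grows if and only if the uncertainty is a single full block. Otherwise it grows linearly, for fixed channel dimensions. Accepting any fixed loss of robustness margin does not change this.
- **Static gains (Theorem 4.5).** The number is $\Theta(n_x(n_u+n_y))$ when $n_u+n_y\le n_x/2$. For single-input plants, removing one sensor from state feedback raises it from one to more than $n_x/4$.

The number we study is a Schwarz genus (Schwarz, 1966). Its use as a measure of algorithms is due to Smale (1987), and Farber (2003) applied it to motion planning. Our covering argument is in the spirit of Vassiliev's (1996) work on real roots. The contributions here are the plant constructions and the resulting bounds.

Section 2 defines the problem, and Section 3 collects the topological tools. Section 4 proves the main results, Section 5 gives two examples, and Section 6 concludes. One estimate is proved in Appendix A.

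We write $[k]=\{1,\dots,k\}$ and use $\zeta$ for the transform variable. A matrix or polynomial is *Schur* if its eigenvalues or roots lie in the open unit disc. The $H_\infty$ norm is $\|\cdot\|_\infty$. All plants and controllers are real.

## 2. Problem statement

A plant $\Sigma$ is the list of matrices in

$$
\begin{aligned}
x_{k+1}&=Ax_k+B^ww_k+B^uu_k,\\
z_k&=C_zx_k+D_z^ww_k+D_z^uu_k,\\
y_k&=C_yx_k+D_y^ww_k,\qquad w_k=\Delta_kz_k .
\end{aligned}\tag{1}
$$

The signals $x,u,y,w,z$ have dimensions $n_x,n_u,n_y,n_p,n_q$. As in Massera et al. (2018), $\Delta_k$ varies arbitrarily in

$$
\mathbb D=\{\operatorname{diag}(I_{n_{r1}}\otimes\Delta_1,\dots,I_{n_{rs}}\otimes\Delta_s):\ \Delta_i\in\mathbb R^{n_{pi}\times n_{qi}},\ \|\Delta_i\|_2\le1\}.
$$

Let $N=\sum_i n_{ri}$ be the number of blocks, counted with repetition. The uncertainty is unstructured exactly when $N=1$.

A controller $K$ is a finite-dimensional linear time-invariant state-space system from $y$ to $u$. Controllers of one order form a Euclidean space, and we take the disjoint union over all orders. Let $T(\zeta)$ be the closed-loop transfer matrix from $w$ to $z$.

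**Definition 2.1.** A controller is *$\rho$-stabilizing* if the closed loop is well posed and uniformly exponentially stable for all sequences $\Delta_k\in\rho\mathbb D$. It is *certified* if the nominal closed loop is Schur and

$$
\|\Lambda_q^{1/2}\,T\,\Lambda_p^{-1/2}\|_\infty<1 \tag{2}
$$

for some $\Lambda_p=\operatorname{diag}(\Lambda_i\otimes I_{n_{pi}})$ and $\Lambda_q=\operatorname{diag}(\Lambda_i\otimes I_{n_{qi}})$, where each $\Lambda_i\succ0$ has size $n_{ri}$.

*Remark 1.* By the bounded real lemma, certification is the strict form of the multiplier inequality in Theorem 4.4 of Massera et al. (2018). Scaling up the Lyapunov matrix and the multipliers absorbs any quadratic cost. A certified controller is therefore 1-stabilizing and has a guaranteed cost. We use only this sufficiency. With several blocks, such multipliers are in general not necessary for quadratic stability (Packard and Doyle, 1990).

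**Definition 2.2 (Synthesis Problems).** Fix all dimensions and the structure $\mathbb D$. Each problem below has a set $\mathcal P$ of plants and a notion of *admissible* controller.

- **Robust dynamic problem at level $\rho\in(0,1]$.** The set $\mathcal P$ consists of the plants that have a certified controller. Every $\rho$-stabilizing controller is admissible.
- **Static problem.** Here $n_p=n_q=0$. A gain $u_k=-Ky_k$ is admissible if $A-B^uKC_y$ is Schur. The set $\mathcal P$ consists of the plants that have an admissible gain and satisfy $\operatorname{rank}B^u=n_u$ and $\operatorname{rank}C_y=n_y$.

In both problems, $\mathcal P$ and the set of admissible pairs $(\Sigma,K)$ are open. For robust stability this holds because $\mathbb D$ is compact, and uniform exponential stability means that all closed-loop products of some fixed length have norm below one.

**Definition 2.3 (Regular Convex Condition).** A regular convex condition consists of constraints

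$$
F(\Sigma,v)\prec0,\qquad E(\Sigma)v=e(\Sigma) \tag{3}
$$

on a vector $v$ of any finite dimension, and a controller formula $\kappa(\Sigma,v)$, such that:

1. $F,E,e$ are continuous for $\Sigma\in\mathcal P$, and $F$ is affine or matrix convex in $v$;
2. $E(\Sigma)$ has full row rank, or the equations are absent;
3. on the feasible pairs, $\kappa$ is continuous and $\kappa(\Sigma,v)$ is admissible for $\Sigma$.

The condition *solves* $\Sigma$ if (3) is feasible.

*Remark 2.* The definition allows any slack variables and any continuous change of variables. It also allows the constraint $\bar XC_y=C_yX$ used by Crusius and Trofino and by Massera et al., which has full row rank when $C_y$ does. A tuning parameter sampled at $g$ fixed values gives $g$ conditions.

**Definition 2.4 (Continuous Descent Method).** A continuous descent method is a sequence of continuous maps $K_0,K_1,\dots$ from an open subset of $\mathcal P$ to the controllers of one order. Whenever $K_j(\Sigma)$ is admissible, the whole segment from $K_j(\Sigma)$ to $K_{j+1}(\Sigma)$ must be admissible. The method *solves* $\Sigma$ if some $K_j(\Sigma)$ is admissible.

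The starting point may depend on the plant, and the number of iterations is unlimited. Each restart counts as another method.

**Definition 2.5.** The number $\nu$ is the least length of a list of regular convex conditions and continuous descent methods that together solve every plant in $\mathcal P$.

Admissibility asks only for stability. Lower bounds on $\nu$ therefore also apply to methods that optimize a guaranteed cost.

## 3. Preliminary results

This section reduces the computation of $\nu$ to a covering problem and gives one tool for each direction. The arguments are standard.

### 3.1 Continuous selection

A *rule* is a continuous map $\sigma$ on an open set $O\subseteq\mathcal P$ such that $\sigma(\Sigma)$ is admissible for each $\Sigma\in O$.

**Lemma 3.1.** *The number $\nu$ is the least number of rules whose domains cover $\mathcal P$. It is attained by regular convex conditions alone.*

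*Proof.* Let $(\Sigma_0,v_0)$ satisfy (3). The orthogonal projection of $v_0$ onto $\{v:E(\Sigma)v=e(\Sigma)\}$ is continuous in $\Sigma$, so it satisfies (3) near $\Sigma_0$. Hence the set $O$ of solved plants is open. By convexity, a partition of unity combines these local solutions into a continuous solution $v(\Sigma)$ on $O$. Then $\kappa(\Sigma,v(\Sigma))$ is a rule.

For a descent method, the sets $O_j=\{\Sigma:K_j(\Sigma)\text{ is admissible}\}$ are open and increasing. Take a locally finite partition of unity $\phi_j$ on their union, subordinate to them. Extend $K_j$ to real indices by linear interpolation. The index $\sum_jj\phi_j(\Sigma)$ is at least the first admissible index, so evaluating there gives a rule.

Conversely, let $\sigma$ be a rule on $O$. The scalar inequality $v\min\{1,\operatorname{dist}(\Sigma,O^c)\}>1$, with $\kappa=\sigma(\Sigma)$, is regular and solves exactly $O$. ∎

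### 3.2 Covering lemma

Let $\Theta_k=\{t\in\mathbb R^k:t_i\ge0,\ \sum_it_i=1\}$ and define

$$
\tau_i(t)=\max\{0,\,1-kt_i\}\in[0,1].
$$

At every $t$, some $\tau_i$ vanishes. Also, $\tau_i<1$ exactly when $t_i>0$.

We use the theorem of Knaster, Kuratowski and Mazurkiewicz (1929). It says that closed sets $C_1,\dots,C_k\subseteq\Theta_k$ have a common point if, for each $I\subseteq[k]$, the face with vertex set $I$ lies in $\bigcup_{i\in I}C_i$.

**Lemma 3.2.** *Let $t\mapsto\Sigma_t$ map $\Theta_k$ continuously into $\mathcal P$. Suppose that each pair $(t,K)$, with $K$ admissible for $\Sigma_t$, has a label $i\in[k]$ satisfying $\tau_i(t)<1$. If the label is locally constant on these pairs, then $\nu\ge k$.*

*Proof.* Take rules covering $\mathcal P$. Let $V_i$ be the set of $t$ at which some rule gives a controller with label $i$. These sets are open, cover $\Theta_k$, and satisfy $V_i\subseteq\{t_i>0\}$.

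Shrink them to a closed cover $C_i\subseteq V_i$. A point of the face with vertex set $I$ can lie in $C_i$ only if $i\in I$. Hence some $t$ lies in every $V_i$. Each rule gives at most one label at that $t$, so there are at least $k$ rules. ∎

### 3.3 Dimension bound

We use Ostrand's theorem (see Engelking, 1978). It says that every open cover of a metric space of covering dimension at most $d$ has an open refinement made of $d+1$ families, each consisting of pairwise disjoint sets.

**Lemma 3.3.** *In both problems $\nu\le d+1$, where*

$$
d=n_x(n_u+n_y+n_p+n_q)+n_qn_p+n_qn_u+n_yn_p .
$$

*Proof.* Collect the matrices of (1) as $(A,B,C,D)$. Let $\chi_A$ be the characteristic polynomial of $A$, and put

$$
\Phi(\Sigma)=(\chi_A,\ D,\ CB,\dots,CA^{n_x-1}B).
$$

The plant space has dimension $d+n_x^2$. The polynomial map $\Phi$ is constant on similarity orbits, which have dimension $n_x^2$ on the dense set of controllable plants. Its Jacobian therefore has rank at most $d$ everywhere. Its image is semialgebraic of dimension at most $d$, so $\Phi(\mathcal P)$ has covering dimension at most $d$.

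By the Cayley–Hamilton theorem, every Markov parameter of the plant is a polynomial in $\Phi(\Sigma)$. Fix a controller with characteristic polynomial $\chi_K$ and transfer matrix $G_K$. In terms of the plant transfer matrix $G$, the closed loop has

$$
\chi_{\rm cl}=\chi_A\chi_K\det(I-G_{yu}G_K),\qquad
T=G_{zw}+G_{zu}G_K(I-G_{yu}G_K)^{-1}G_{yw}.
$$

Since $G_{yu}$ is strictly proper, expansion in $1/\zeta$ shows that the coefficients of $\chi_{\rm cl}$ and $\chi_{\rm cl}T$ are polynomials in $\Phi(\Sigma)$. Thus nominal stability and certification each hold on the preimage of an open subset of $\Phi(\mathcal P)$.

Use the stability sets of static gains for the static problem, and the certification sets for the dynamic problem. These sets cover $\Phi(\mathcal P)$. Apply Ostrand's theorem and assign to each member of the refinement one controller valid on it. Each of the $d+1$ families then defines a locally constant rule. ∎

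## 4. Convex conditions for output-feedback synthesis

We now construct plants to which Lemma 3.2 applies. In each construction the admissible controllers fall into separated classes, and any class can be removed by changing the plant.

### 4.1 Dynamic output feedback with structured uncertainties

The first lemma extracts from robust stability a bound that does not depend on the order of the closed loop.

**Lemma 4.1.** *Let $\mathcal B$ have $r$ columns. Suppose that $\xi_{k+1}=(\mathcal A+\delta_k\mathcal B\mathcal C)\xi_k$ is asymptotically stable for every real sequence with $|\delta_k|\le\rho$. Put $H_j=\mathcal C\mathcal A^{j-1}\mathcal B$. Then, for all $l\ge1$ and $j_1,\dots,j_l\ge1$,*

$$
|\operatorname{tr}(H_{j_1}\cdots H_{j_l})|\le\pi r\rho^{-l}.
$$

*Proof.* The proof is given in Appendix A. ∎

A *box* in $\mathbb R^{r-1}$ is a product of nonempty closed intervals, which may be unbounded or single points. Take $m$ boxes, the $j$th having intervals with endpoints $\underline\eta_{ji}\le\overline\eta_{ji}$. For $\theta>1$, with the convention $\theta^{-\infty}=0$, define

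$$
b_j=(\theta^{-\overline\eta_{j1}},\dots,\theta^{-\overline\eta_{j,r-1}},1)^T,\qquad
c_j=\theta^{-1/4}(\theta^{\underline\eta_{j1}},\dots,\theta^{\underline\eta_{j,r-1}},1)^T .
$$

For $h>0$, put $C_0=h\operatorname{diag}(1,2,\dots,r)$ and consider the plant

$$
\begin{aligned}
\xi^0_{k+1}&=2\xi^0_k+u_k,\\
\xi^j_{k+1}&=(j+2)\xi^j_k+b_j^Tu_k,\qquad j\in[m],\\
\varepsilon_{k+1}&=w_k,\qquad z_k=u_k,\\
y_k&=C_0\xi^0_k+\textstyle\sum_{j=1}^m c_j\xi^j_k+\varepsilon_k .
\end{aligned}\tag{4}
$$

The states $\xi^1,\dots,\xi^m$ are scalars and all other signals lie in $\mathbb R^r$. The order is $m+2r$, and $D_z^w=0$, $D_y^w=0$. The next lemma shows that each scalar mode excludes one box from the space of logarithmic scalings.

**Lemma 4.2 (Excluded Boxes).** *Given $r\ge2$, $m\ge1$ and $\rho>0$, there are $h$ and $\theta$ such that the following holds for every choice of $m$ boxes.*

1. *Suppose that some $\eta\in\mathbb R^{r-1}$ has sup-norm distance at least $1/2$ from every box. Then some controller stabilizes (4) and achieves $\|D^{-1}TD\|_\infty<1$ with a positive diagonal $D$.*
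2. *To every controller that stabilizes (4) for all $\Delta_k=\delta_kI_r$ with $|\delta_k|\le\rho$, one can assign a point $\eta$ outside all the boxes. This point depends continuously on the plant and the controller.*

*Proof.* Write $(A_0,B,C)$ for the subsystem with state $\xi=(\xi^0,\dots,\xi^m)$, so that $A_0=\operatorname{diag}(2I_r,3,\dots,m+2)$. Let $U(\zeta)$ be the closed-loop transfer matrix from $\varepsilon$ to $u$. Then $T=U/\zeta$.

*Part 1.* Consider all pairs $(\hat B,\hat C)$ such that the rows of $\hat B$ and the columns of $\hat C$ are unit vectors, the first $r$ being the standard basis. These pairs form a compact set. By the eigenvector test, each $(A_0,\hat B,\hat C)$ is controllable and observable.

By compactness there is $\Gamma_1$, depending only on $r$ and $m$, with the following property. Each pair has gains $\hat F,\hat L$ for which $A_F=A_0-\hat B\hat F$ and $A_L=A_0-\hat L\hat C$ are Schur and

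$$
\|\hat F(\zeta I-A_F)^{-1}\|_\infty\,\|\hat L\|_2\,\|I-\hat C(\zeta I-A_L)^{-1}\hat L\|_\infty\le\Gamma_1 .
$$

Set $h=2\Gamma_1$ and require $\theta^{1/4}\ge h$.

Let $D=\operatorname{diag}(\theta^{\eta_1},\dots,\theta^{\eta_{r-1}},1)$. For each $j$, some coordinate satisfies $\eta_i\ge\overline\eta_{ji}+1/2$ or $\eta_i\le\underline\eta_{ji}-1/2$. Using that coordinate in one factor and the last coordinate in the other gives

$$
\|Db_j\|_2\,\|D^{-1}c_j\|_2\ge\theta^{1/4}\ge h .
$$

Replace $u,y,\varepsilon$ by their products with $D^{-1}$. Then rescale each state so that the rows of the input matrix have norm one. The subsystem becomes $(A_0,\hat B,\hat CS)$ with $S$ diagonal. The entries of $S$ are $h,2h,\dots,rh$ and the products above, so $\|S^{-1}\|_2\le1/h$.

Use the observer-based controller with state gain $\hat F$ and observer gain $S^{-1}\hat L$. Since $S$ commutes with $A_0$, the observer error matrix is $S^{-1}A_LS$, so the loop is stable. Moreover,

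$$
D^{-1}UD=-\hat F(\zeta I-A_F)^{-1}S^{-1}\hat L\,\bigl[I-\hat C(\zeta I-A_L)^{-1}\hat L\bigr].
$$

Its norm is at most $\Gamma_1/h=1/2$.

*Part 2.* Take a controller as stated, and put $G_j=-U'(j+2)$ for $0\le j\le m$. In the nominal closed loop, the transfer matrix from a signal added to the $\xi$ equation to $\xi$ is

$$
(\zeta I-A_0)^{-1}+(\zeta I-A_0)^{-1}B\,U(\zeta)\,C(\zeta I-A_0)^{-1}.
$$

By internal stability, this matrix and $U$ are analytic at $\zeta=j+2$. The residue of the $j$th diagonal block there must vanish, which gives

$$
G_0=C_0^{-1},\qquad b_j^TG_jc_j=1\quad(j\in[m]). \tag{5}
$$

Write $T=\sum_{l\ge1}H_l\zeta^{-l}$. Then $G_j=\sum_l(l-1)(j+2)^{-l}H_l$. These coefficients are nonnegative and sum to $(j+1)^{-2}\le1$. Lemma 4.1 therefore gives

$$
|\operatorname{tr}(G_{j_1}\cdots G_{j_l})|\le\pi r\rho^{-l} \tag{6}
$$

for every nonempty product of the matrices $G_0,\dots,G_m$.

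By (5), $G_0$ is diagonal with distinct entries. Each coordinate projection $E_i$ is thus a polynomial in $G_0$, with coefficients depending only on $r$ and $h$. Substituting these polynomials and using (6), we find $\Gamma_2\ge1$, depending only on $r,h,\rho$, such that

$$
|(G_{j_1})_{i_1i_2}\cdots(G_{j_l})_{i_li_1}|
=|\operatorname{tr}(E_{i_1}G_{j_1}\cdots E_{i_l}G_{j_l})|\le\Gamma_2,\qquad 1\le l\le r .
$$

We now use the classical passage from cycle products to diagonal scalings. Give the edge from $i$ to $i'$ the weight $W_{ii'}=\max_j|(G_j)_{ii'}|/\Gamma_2$. Every simple cycle has weight product at most one.

Let $d_i\ge1$ be the largest weight product of a walk starting at $i$, with the empty walk counted as one. Removing a cycle does not decrease a product, so walks of length below $r$ suffice. Hence $d_i$ is continuous in the plant and the controller. Prefixing an edge to a walk gives $W_{ii'}d_{i'}\le d_i$, and therefore

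$$
|(G_j)_{ii'}|\le\Gamma_2\,d_i/d_{i'} .
$$

Define $\eta_i=\log_\theta(d_i/d_r)$. If $\eta$ lies in box $j$, then $(b_j)_id_i\le d_r$ and $(c_j)_i/d_i\le\theta^{-1/4}/d_r$ for every $i$. By (5),

$$
1=b_j^TG_jc_j\le\Gamma_2r^2\theta^{-1/4}.
$$

Choose $\theta^{1/4}>\max\{h,\Gamma_2r^2\}$, which is independent of the boxes. Then $\eta$ lies in no box. ∎

The following theorem is our main result.

**Theorem 4.3.** *Consider the robust dynamic problem at any level $\rho\in(0,1]$. Let $N_*=\min\{N,n_u,n_y,n_x\}$, and let $d$ be as in Lemma 3.3.*

1. *If $N=1$, then $\nu=1$.*
2. *If $N_*\ge2$, then*
$$
\max\Bigl\{n_x-6,\ \frac{N_*n_x}{1024}\Bigr\}\le\nu\le d+1 .
$$

*In particular, $\nu=\Theta(n_x)$ for every fixed structure with $N\ge2$ and fixed $n_u,n_y\ge2$. For scalar blocks, repeated or not, with $2\le N=n_u=n_y\le n_x$, we have $Nn_x/1024\le\nu\le8Nn_x$.*

*Proof.* Part 1 is known. When $N=1$, (2) says $\|T\|_\infty<1$. If any controller achieves this, then one of order $n_x$ does (Gahinet and Apkarian, 1994). Such a controller exists exactly when one strict LMI, with coefficients polynomial in the plant, is feasible, and it is recovered by a rational formula (Masubuchi et al., 1998).

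The upper bound in Part 2 is Lemma 3.3. We turn to the lower bounds.

*Embedding.* Suppose that $r\le\min\{N,n_u,n_y\}$ and $m+2r\le n_x$. Connect the $r$ uncertainty channels of (4) to the first coordinates of $r$ of the $N$ diagonal blocks. Fill all unused rows and columns of the plant matrices with zeros.

The choice $\Delta_i=\delta e_1e_1^T$ for all $i$ acts as $\delta I_r$ on the connected channels. Thus Lemma 4.2(2) applies to every admissible controller. Diagonal matrices $\Lambda_i$ give an independent positive scaling for each of the $N$ blocks. Thus Lemma 4.2(1) gives a certified controller.

*First lower bound.* Take $r=2$. For $t\in\Theta_k$, exclude the intervals

$$
(-\infty,1],\qquad[k+1,\infty),\qquad[a,\,a+\tau_a(t)]\quad(a\in[k]).
$$

The plant depends continuously on $t$ and has order $k+6$.

If $\tau_a(t)=0$, then $a+1/2$ has distance at least $1/2$ from all these intervals. Hence every plant of the family lies in $\mathcal P$.

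A point $\eta$ outside the intervals satisfies $a+\tau_a<\eta<a+1$ for a unique $a\in[k]$. This $a$ is a locally constant label with $\tau_a<1$. For $n_x\ge7$, Lemma 3.2 with $k=n_x-6$ gives $\nu\ge n_x-6$. For smaller $n_x$ the bound is trivial.

*Second lower bound.* Index the vertices of $\Theta_{k_1k_2}$ by $(a,b)\in[k_1]\times[k_2]$. Take $r=k_2+3$ and write $\eta=(\alpha,\beta,\gamma_1,\dots,\gamma_{k_2})$. Exclude three groups of boxes:

- $\{\alpha\le1\}$, $\{\alpha\ge k_1+1\}$, and $\{\alpha=a\}$ for $2\le a\le k_1$;
- $\{\gamma_b\ge1\}$, $\{\gamma_b\ge0,\ \beta\le b\}$, and $\{\gamma_b\ge0,\ \beta\ge b+1\}$ for $b\in[k_2]$;
- $\{a\le\alpha\le a+1,\ \gamma_b\le\tau_{ab}(t)\text{ for all }b\}$ for $a\in[k_1]$.

There are $2k_1+3k_2+1$ boxes, so the plant has order $2k_1+5k_2+7$.

If $\tau_{ab}(t)=0$, take $\alpha=a+1/2$, $\beta=b+1/2$, $\gamma_b=1/2$, and all other $\gamma_{b'}=-1/2$. This point has distance at least $1/2$ from every box, so the family lies in $\mathcal P$.

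Now let $\eta$ lie outside all the boxes. The first group gives $a<\alpha<a+1$ for a unique $a\in[k_1]$. The third gives an index $b$ with $\gamma_b>\tau_{ab}\ge0$. The second then gives $b<\beta<b+1$ and $\gamma_b<1$. Thus $(a,b)$ is a locally constant label with $\tau_{ab}<1$, and Lemma 3.2 gives $\nu\ge k_1k_2$.

Suppose that $n_x\ge16$ and $N_*\ge4$. Choose $k_1=\lfloor n_x/16\rfloor$ and $k_2=\min\{N_*-3,k_1\}$. The order is at most $7n_x/16+7\le n_x$, while $k_1\ge n_x/32$ and $k_2\ge N_*/32$. Hence $\nu\ge N_*n_x/1024$. In the remaining cases this inequality follows from $\nu\ge\max\{1,n_x-6\}$.

Finally, in the scalar-block case of the statement, $d+1=4Nn_x+3N^2+1\le8Nn_x$. ∎

*Remark 3.* Fix any $\rho>0$, however small, and two scalar uncertainties. Any list of fewer than $n_x-6$ methods then fails on some two-input, two-output plant that has a guaranteed cost controller for the full uncertainty set.

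### 4.2 Static output feedback

Let $\chi$ be a monic polynomial of degree $n$, and let $q_1,\dots,q_r$ be linearly independent polynomials of degree below $n$. Take $A$ to be the companion matrix of $\chi$, take $B^u=e_n$, and let the rows of $C_y$ be the coefficient vectors of the $q_i$. Then $C_y$ has full row rank and

$$
\det(\zeta I-A+B^uKC_y)=\chi+\textstyle\sum_iK_iq_i . \tag{7}
$$

It is therefore enough to construct affine families of monic polynomials. The next lemma places one constraint at each of several frequencies. Frequency separation also appears in the hardness proof of Barkai and Shames (2026).

**Lemma 4.4 (Product Constraints).** *Let $n\ge4m$. There is an injective affine map $(\varphi,\psi)\mapsto f_{\varphi,\psi}$ from $\mathbb R^m\times\mathbb R^m$ to the monic real polynomials of degree $n$ such that:*

1. *if $f_{\varphi,\psi}$ is Schur, then $\varphi_j\psi_j>0$ for all $j$;*
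2. *if $(\varphi,\psi)$ is sufficiently small, and $\varphi_j\ne0$ and $\psi_j/\varphi_j>n$ for all $j$, then $f_{\varphi,\psi}$ is Schur.*

*Proof.* Choose distinct points $\omega_1,\dots,\omega_m$ on the open upper unit semicircle. Put

$$
f_0=\zeta^{n-2m}\prod_j(\zeta-\omega_j)(\zeta-\bar\omega_j),\qquad\mu_j=\omega_jf_0'(\omega_j)\ne0 .
$$

Hermite interpolation at the $\omega_j$ and their conjugates gives a unique real polynomial $g$ of degree below $4m$ with

$$
g(\omega_j)=\mathrm i\mu_j\varphi_j,\qquad
\omega_jg'(\omega_j)-\tfrac n2g(\omega_j)=\mathrm i\mu_j\psi_j .
$$

Set $f=f_{\varphi,\psi}=f_0+g$. This map is affine and injective.

If $\varphi_j=0$, then $f(\omega_j)=0$ and $f$ is not Schur. Otherwise, summing over the roots $\lambda$ of $f$ with multiplicity,

$$
\frac{\psi_j}{\varphi_j}
=\operatorname{Re}\frac{\omega_jf'(\omega_j)}{f(\omega_j)}-\frac n2
=\sum_\lambda\frac{1-|\lambda|^2}{2|\omega_j-\lambda|^2}. \tag{8}
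$$

This proves Part 1.

For small $(\varphi,\psi)$, the roots of $f$ consist of one root $\lambda_j$ near each $\omega_j$, their conjugates, and $n-2m$ roots near zero. The terms of (8) other than that of $\lambda_j$ have a sum close to $(n-2m)/2$. If $\psi_j/\varphi_j>n$, the term of $\lambda_j$ must be positive, so $|\lambda_j|<1$. This proves Part 2. ∎

**Theorem 4.5.** *Consider the static problem, with $1\le n_u,n_y\le n_x$.*

1. *If $n_y=n_x$, then $\nu=1$.*
2. *If $n_u=1$ and $n_y=n_x-1$, then $\nu\ge\lfloor n_x/4\rfloor+1$.*
3. *If $n_u+n_y\le n_x/2$, then*
$$
\frac{n_x(n_u+n_y)}{4096}\le\nu\le n_x(n_u+n_y)+1 .
$$

*Proof.* *Part 1* is the usual state-feedback LMI,

$$
\begin{bmatrix}X&AX-B^uY\\(AX-B^uY)^T&X\end{bmatrix}\succ0,\qquad K=YX^{-1}C_y^{-1}.
$$

*Part 2.* Write $n=n_x$. To a monic polynomial $f$ of degree $n$, associate

$$
g(\sigma)=2^{-n}(1-\sigma)^nf\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)=\sum_{j=0}^ng_j\sigma^j .
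$$

This is an affine bijection onto the polynomials of degree at most $n$ with $\sum_jg_j=1$. The polynomial $f$ is Schur exactly when $g$ is Hurwitz of degree $n$. In that case all $g_j$ are positive. Also, $\sum_jg_{2j}\lambda^j$ has only real roots, by the Hermite–Biehler theorem. Newton's inequalities then show that $g_0,g_2,g_4,\dots$ is log-concave.

Let $k=\lfloor n/4\rfloor+1$ and index $\Theta_k$ by $0,\dots,k-1$. Consider the equation

$$
\sum_i(1-\tau_i(t))\,g_{4i}=\frac{n+1}{n+2}. \tag{9}
$$

After normalization, the Hurwitz polynomials $(\sigma+\epsilon)^j(1+\epsilon\sigma)^{n-j}$ tend to $\sigma^j$ as $\epsilon\downarrow0$. The left side of (9) tends to zero for $j=1$, and to one for $j=4i$ with $\tau_i(t)=0$. The Schur polynomials form a connected set, so one of them satisfies (9).

Thus (9) defines an affine hyperplane of monic polynomials, varying continuously with $t$. Since $\Theta_k$ is contractible, a base point and a basis can be chosen continuously. By (7), this gives a family in $\mathcal P$ with $n_y=n-1$.

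Let a Schur polynomial satisfy (9). The coefficients outside $\{g_{4i}:\tau_i<1\}$ sum to at most $1/(n+2)$, while the largest coefficient is at least $1/(n+1)$. Every largest coefficient is therefore some $g_{4i}$ with $\tau_i<1$.

If $g_{4i}$ and $g_{4i'}$ were both largest, with $i<i'$, log-concavity would make $g_{4i+2}$ largest too. This is impossible, so $i$ is unique and hence locally constant. Lemma 3.2 gives $\nu\ge k$.

*Part 3.* The upper bound is Lemma 3.3. For the lower bound, first take one input and $k_2$ outputs. Write the gain as $K=(\alpha,\gamma_1,\dots,\gamma_{k_2-1})$, and define $\gamma_{k_2}$ by $\sum_b\gamma_b=5/4$. For $t\in\Theta_{k_1k_2}$, consider

$$
\begin{gathered}
(\alpha-1)(k_1+1-\alpha)>0,\\
\gamma_b\cdot1>0,\qquad(\gamma_b-1/k_2)(\gamma_b-1)>0\qquad(b\in[k_2]),\\
(\alpha-a)\Bigl(\alpha-a-\sum_b\tau_{ab}(t)\gamma_b\Bigr)>0\qquad(a\in[k_1]).
\end{gathered}\tag{10}
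$$

These are $m=k_1+2k_2+1$ inequalities $\varphi_j\psi_j>0$ whose factors are affine in $K$.

In any solution, some $\gamma_b$ exceeds $1/k_2$ and hence exceeds one. This index $b$ is unique, because the $\gamma_b$ are positive and sum to $5/4$. Also, $a<\alpha<a+1$ for a unique $a\in[k_1]$. The last line of (10) gives

$$
1>\alpha-a>\tau_{ab}\gamma_b\ge\tau_{ab}.
$$

Thus $(a,b)$ is a locally constant label with $\tau_{ab}<1$.

Let $K^{ab}$ be the gain with $\alpha=a+1/2$ and $\gamma_{b'}=1/(8k_2)$ for $b'\ne b$. It satisfies the first two lines of (10). If $\tau_{ab}(t)=0$, it satisfies the last line too. Indeed, the sum there is below $1/8$ for the index $a$, and lies in $[0,5/4]$ for every other index.

For $n\ge4m$, use (7) to realize the family

$$
K\longmapsto f_{\epsilon^2\varphi(t,K),\ \epsilon\psi(t,K)} .
$$

This map is affine and injective, since the factors in (10) determine $K$. By Lemma 4.4(1), every stabilizing gain solves (10).

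The pairs $(t,K^{ab})$ with $\tau_{ab}(t)=0$ form a compact set on which all ratios $\psi_j/\varphi_j$ are positive. By Lemma 4.4(2), one sufficiently small $\epsilon>0$ makes all these gains stabilizing. Lemma 3.2 now gives $\nu\ge k_1k_2$.

For general dimensions, transposition lets us assume $n_u\le n_y$. If $n_x<32$, the claimed lower bound is below one. Otherwise choose $k_1=\lfloor n_x/32\rfloor$ and $k_2=\min\{n_y,k_1\}$.

Let each of the $n_u-1$ extra inputs drive a new unmeasured state. Let each of the $n_y-k_2$ extra outputs measure a new unactuated state. Give these states zero dynamics. Both rank conditions then hold. The closed loop is block triangular, so stability depends only on the original $1\times k_2$ part of the gain.

At least $n_x/2\ge3n_x/8+4\ge4m$ states remain for the construction. Finally, $k_1\ge n_x/64$ and $k_2\ge n_y/32\ge(n_u+n_y)/64$, which gives the bound. ∎

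## 5. Numerical examples

Both examples can be checked by hand. The first shows the obstruction in order three. The second shows the role of the assumptions.

### 5.1 Example 1

For $|t|\le1/4$, consider

$$
A=\begin{bmatrix}0&1&0\\0&0&1\\0&-2&0\end{bmatrix},\qquad
B^u=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
C_y=\begin{bmatrix}1&t&0\\0&t&1\end{bmatrix}.
$$

With $S=K_1+K_2$, the closed-loop polynomial is $\zeta^3+K_2\zeta^2+(2+tS)\zeta+K_1$.

The gain $K=(-\lambda^3,-3\lambda)$ makes this polynomial equal to $(\zeta-\lambda)^3$ whenever $3\lambda^2+t(3\lambda+\lambda^3)=2$. This equation has a unique root in $(0,1)$ for $t\ge0$, and a unique root in $(-1,0)$ for $t\le0$. We obtain continuous stabilizing gains $K_+(t)$ and $K_-(t)$ on the two half-intervals. Every plant of the family is thus stabilizable.

Every stabilizing gain has $|K_1|<1$ and $|K_2|<3$, so $|S|<4$. Jury's test also gives

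$$
2+tS<1-K_1^2+K_1K_2\le1+S^2/8 .
$$

Hence $S$ is never zero. At $t=1/4$ these inequalities force $S<-2$, and at $t=-1/4$ they force $S>2$. No continuous choice of stabilizing gain exists on the whole interval. By Lemma 3.1, every regular convex condition is infeasible for some plant of this family.

### 5.2 Example 2

On the same family, take the inequality $tv>1$. Return $K_+(t)$ when $v>0$ and $K_-(t)$ when $v<0$. This condition is regular on the family and fails only at $t=0$.

The failure set can therefore have measure zero, and our theorems make no average-case claim. A numerical implementation, however, imposes tolerances such as $F\preceq-\epsilon I$ and $\|v\|\le1/\epsilon$. Its solved plants then form a closed subset of $\mathcal P$. With such tolerances, a list of fewer than $\nu$ conditions fails on a nonempty open set.

Now take the equations $t^2v=t$ and $v=tv'$, which lose rank at $t=0$. They force $v=1/t$ for $t\ne0$, and $v=0$ for $t=0$. Return $K_+$ when $v\ge0$ and $K_-$ otherwise. This formula is continuous on the feasible pairs and solves the whole family. Equations that lose rank can thus hide a case distinction, which is why Definition 2.3 excludes them.

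## 6. Conclusion

We have shown that no list of regular convex conditions of length independent of the plant order solves static output feedback. The same holds for robust dynamic output feedback under every block structure other than a single full block, given two inputs and two measurements. In the robust case it remains true after any fixed loss of margin. In the dimension ranges stated in Theorems 4.3 and 4.5, the lower and upper bounds have the same order.

The upper bounds are existence statements and do not give efficient algorithms. The lower bounds do not exclude searches over a continuum of parameters, or algorithms that branch.

The exact constants remain open. So do the robust problem with a single input or a single measurement, and the order of $\nu$ for static feedback when almost all states are measured.

## Appendix A. Proof of Lemma 4.1

We first bound one trace under a constant perturbation, and then apply that bound to periodic perturbations.

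**Lemma A.1.** *Let $\mathcal B$ have $r$ columns. If $X+\delta\mathcal BY$ is Schur for every real $|\delta|\le\rho$, then $|\operatorname{tr}(Y\mathcal B)|\le\pi r/\rho$.*

*Proof.* Put $Z(\lambda)=\rho\lambda Y(I-\lambda X)^{-1}\mathcal B$. For $|\lambda|\le1$ and real $|c|\le1$,

$$
\det(I-cZ(\lambda))=\frac{\det\bigl(I-\lambda(X+c\rho\mathcal BY)\bigr)}{\det(I-\lambda X)}\ne0 .
$$

Hence the spectrum of $Z(\lambda)$ lies in $\Omega=\mathbb C\setminus\bigl((-\infty,-1]\cup[1,\infty)\bigr)$.

The principal logarithm $\phi(\mu)=\operatorname{Log}\frac{1+\mu}{1-\mu}$ is holomorphic on $\Omega$, with $|\operatorname{Im}\phi|<\pi$ and $\phi'(0)=2$. By the holomorphic functional calculus, $g(\lambda)=\operatorname{tr}\phi(Z(\lambda))$ is holomorphic near the closed unit disc. On that disc, $|\operatorname{Im}g|\le\pi r$. Therefore

$$
2\rho\,|\operatorname{tr}(Y\mathcal B)|=|g'(0)|
=\frac1\pi\left|\int_0^{2\pi}\operatorname{Im}g(e^{\mathrm i\omega})\,e^{-\mathrm i\omega}\,d\omega\right|\le2\pi r .\qquad∎
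$$

*Proof of Lemma 4.1.* For $\delta\in[-\rho,\rho]^l$, let

$$
\Pi(\delta)=(\mathcal A+\delta_1\mathcal B\mathcal C)\mathcal A^{j_1-1}\cdots(\mathcal A+\delta_l\mathcal B\mathcal C)\mathcal A^{j_l-1}.
$$

This is the transition matrix over one period of an allowed periodic sequence, so it is Schur.

With $\delta_2,\dots,\delta_l$ fixed, $\Pi$ has the form $X+\delta_1\mathcal BY$. By Lemma A.1, the polynomial

$$
p(\delta_2,\dots,\delta_l)=\frac{\partial}{\partial\delta_1}\operatorname{tr}\Pi(\delta)
$$

satisfies $|p|\le\pi r/\rho$ on the cube.

The polynomial $p$ is affine in each variable, and its coefficient of $\delta_2\cdots\delta_l$ is $\operatorname{tr}(H_{j_1}\cdots H_{j_l})$. Averaging $\sigma_2\cdots\sigma_l\,p(\rho\sigma_2,\dots,\rho\sigma_l)$ over all signs $\sigma_i=\pm1$ gives $\rho^{l-1}$ times this coefficient. The coefficient therefore has absolute value at most $\pi r\rho^{-l}$. ∎
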